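\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{How Accurate Can Clean Sensing Be? Matching Bounds, up to Constants, for Sequential Estimation from Regular Data Sources under an Expected Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In clean sensing, an observer buys samples of different costs and qualities in order to estimate a function $T$ of $K$ parameters. Strategies are usually compared through the Cram\'er--Rao bound, which can be far from the best attainable error. We determine that error over all sequential strategies, for every square-integrable $T$ on the unit cube, every $K$, and every average budget $C$ above a constant. The sources have known smooth likelihoods with sub-Gaussian scores, and they admit an unbiased sub-Gaussian estimate of the parameter. The answer holds up to constant factors in the error and in the budget, and these factors do not depend on $T$ or $C$.

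Let $e_0(n)$ and $e_1(n)$ be the errors of approximating $T$ by constants and by affine functions, in Gaussian windows placed on a dyadic tree of cost $n$. For every prior, the optimal mean-squared error is $e_0(C)^2$. For a doubling prior, requiring unbiasedness almost everywhere adds $C^{-1}(\int_C^\infty e_1(n)n^{-1/2}dn)^2$. The lower bounds follow from a structure theorem: every strategy is matched, up to constants and at all parameter values at once, by a tree strategy. For polling with known distortions, the formula exhibits a squared-logarithmic price for unbiased electoral-vote estimates, an iterated logarithm when $K=2$, and an exponential threshold effect when $K\ge3$.
\end{abstract}

Keywords: clean sensing, sequential estimation, the Cram\'er--Rao bound, unbiased estimation, tree approximation, polling.

\section{Introduction}

A pollster can interview people from several groups, and can pay more for answers that are less distorted. Xu, Lai and Khajehnejad \cite{XLK} called the resulting design problem \emph{clean sensing}. They fixed the sampling plan in advance and chose it to minimize the Cram\'er--Rao bound under a cost constraint. They also derived stronger lower bounds for unbiased estimators, which show that the Cram\'er--Rao bound need not be the true error.

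The difference matters for the quantities that decide elections. The number of electoral votes changes abruptly when a state crosses a tie, and the event that several states need a recount occupies a tiny part of the parameter space. For such targets, a local bound can be misleading. A good pollster will also sample sequentially, spending more when a race looks close. Two questions follow. What is the smallest mean-squared error that any strategy can reach with a given budget? How much larger is it if the estimate must be unbiased?

We answer both questions up to constant factors in the error and the budget. The sources must satisfy two regularity conditions, which cover the polling model of \cite{XLK} with known distortions, costs bounded below, and vote shares bounded away from $0$ and $1$. The budget limits the expected cost. The two answers are
\[
e_0(C)^2\qquad\text{and}\qquad e_0(C)^2+\frac1C\left(\int_C^\infty\frac{e_1(n)}{\sqrt n}\,dn\right)^2 .
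\]
Here $e_0$ and $e_1$ are approximation errors that depend only on the target and the prior. The first formula holds for every prior. The second holds for doubling priors, with unbiasedness required almost everywhere. No smoothness is assumed of the target.

The main work is in the lower bounds. From an arbitrary strategy we extract a sequence of dyadic trees that reproduces its cost and its error at every parameter value. The key step is a Kraft-type inequality for these trees. It expresses the fact that a strategy cannot give up cheaply on many regions around a point without also giving up on the point itself.

Section \ref{sec:model} gives the model, and Section \ref{sec:related} discusses earlier work. Section \ref{sec:main} states the main theorems, and Section \ref{sec:upper} constructs the strategies. Section \ref{sec:poll} applies the results to polling. Section \ref{sec:lower} proves the lower bounds. The Appendix contains the calculations for the polling examples.

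\section{Problem Formulation}\label{sec:model}

The unknown parameter is $\theta\in\Theta=[0,1]^K$, and the target is a Borel function $T:\Theta\to\mathbb R$. A sensing action $a$ costs $c_a\ge1$ and returns a fresh sample with a known, jointly measurable density $p_a(x;\theta)>0$. There may be a continuum of actions, and one sample may carry information on several coordinates. We assume that the following conditions hold for some $M\ge1$.
\begin{itemize}
\item[(R1)] The function $\theta\mapsto\log p_a(x;\theta)$ is $C^2$, and its Hessian has operator norm at most $Mc_a$. Moreover, $\E_\theta\exp(u\cdot\nabla\log p_a(X;\theta))\le\exp(Mc_a|u|^2)$ for all $u\in\mathbb R^K$.
\item[(R2)] A fixed batch of actions, of total cost at most $M$, yields a statistic $Y\in\mathbb R^K$ with $\E_\theta Y=\theta$ and $\E_\theta\exp(u\cdot(Y-\theta))\le\exp(M|u|^2)$ for all $u$.
\end{itemize}
Gaussian sources with known covariances and means affine in $\theta$ satisfy these conditions, provided that they identify $\theta$ and have bounded Fisher information per unit cost. Polling is treated in Section \ref{sec:poll}.

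A \emph{strategy} uses a random seed and its past samples to choose the next action, or to stop and output a number $g$. Let $\tau$ be its total cost, and put
\[
c(\theta)=\E_\theta\tau,\qquad v(\theta)=\E_\theta(g-T(\theta))^2 .
\]
The strategy is \emph{proper at} $\theta$ if both numbers are finite. It is \emph{unbiased at} $\theta$ if also $\E_\theta g=T(\theta)$. For a prior probability measure $h$ on $\Theta$, define
\[
R(C)=\inf\Big\{\int v\,dh:\int c\,dh\le C\Big\}.
\]
Let $V(C)$ be the same infimum over strategies that are unbiased $h$-almost everywhere, with $\inf\emptyset=\infty$.

The prior is \emph{doubling} if $h(B(\theta,2r))\le M_h\,h(B(\theta,r))$ for all $\theta\in\Theta$ and $r>0$. Examples are densities bounded above and below, and products of beta distributions.

The letter $A$ denotes a constant that may change from line to line. We write $x\lesssim y$ for $x\le Ay$, and $x\asymp y$ if also $y\lesssim x$. Constants depend only on $K$ and $M$ unless we say otherwise.

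\section{Related Works}\label{sec:related}

Barankin \cite{Bar} found the least variance of an unbiased estimator at one parameter value in a fixed experiment. The Series A and B bounds of \cite{XLK} are of this type. Wolfowitz \cite{Wol} extended the Cram\'er--Rao inequality to sequential sampling, under regularity conditions on the estimator that cannot simply be dropped \cite{Sim}. Combined with Cauchy--Schwarz, his inequality suggests the benchmark
\begin{equation}\label{eq:CR}
\mathrm{CR}(C)=\frac1C\Big(\int|\nabla T|\,dh\Big)^2 .
\end{equation}
Bickel and Yahav \cite{BY} obtained asymptotically optimal Bayes sequential estimators in smooth problems. Our results differ in three ways: 1) the bounds are uniform in the target and the budget; 2) they impose no regularity on the estimator; 3) they are attained up to constants even when \eqref{eq:CR} is not.

Polyanskiy and Wu \cite{PW} proved that a two-point bound gives the minimax risk, up to constants, for affine functionals on convex models with a fixed sample size. Harding, Singh and Kandasamy \cite{HSK} found minimax sampling plans for estimating means from biased and costly sources. Here the target is an arbitrary function and the plan is sequential.

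Our unbiased strategy uses the multilevel and randomized telescoping ideas of Giles \cite{Gil}, McLeish \cite{McL}, and Rhee and Glynn \cite{RG}. Blanchet and Glynn \cite{BG} applied them to smooth functions of a mean. The integral in our formula has the form of the familiar multilevel sum of $\sqrt{\text{variance}\times\text{cost}}$. The randomization was optimized for a given sequence of approximations in \cite{RG,CFPZ,Kah}. We identify the right sequence and prove a matching bound against all unbiased strategies.

Nacu and Peres \cite{NP} and Holtz, Nazarov and Peres \cite{HNP} related the smoothness of a function of one coin bias to the tail of the time needed to simulate it. We borrow their device of splitting an expectation according to the size of the stopping time. Approximation on adaptive dyadic trees goes back to Birman and Solomjak \cite{BS}. The iterated logarithm in Section \ref{sec:poll} has the same origin as the one in Farrell's bound for sequential tests \cite{Far}.

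\section{Clean Sensing as an Optimization Problem over Trees}\label{sec:main}

The dyadic cubes of level $l$ partition $\Theta$ into $2^{lK}$ pieces. They are half-open, except on the upper faces of $\Theta$. A cube $Q$ has level $l(Q)$, side $r_Q=2^{-l(Q)}$ and center $y_Q$. Its \emph{window} is
\[
w_Q(\theta)=\exp(-D_Q(\theta)^2),\qquad D_Q(\theta)=|\theta-y_Q|/r_Q .
\]
The windows of any one level have sum $\lesssim1$.

A \emph{tree} $\cT$ is a finite or infinite set of dyadic cubes that contains $\Theta$ and is closed under taking parents and siblings. Its set of leaves is $\partial\cT$. A \emph{labeling} $f$ assigns an affine function $f_Q$ to each leaf. Define
\[
N(\cT,\theta)=\sum_{Q\in\cT}r_Q^{-2}w_Q(\theta),\qquad
\cE(\cT,f,\theta)=\sum_{Q\in\partial\cT}w_Q(\theta)\,(T(\theta)-f_Q(\theta))^2 .
\]
For $m\in\{0,1\}$ and $n\ge1$, put
\[
e_m(n)^2=\inf\Big\{\int\cE(\cT,f,\theta)\,dh:\ \int N(\cT,\theta)\,dh\le n,\ \ \deg f_Q\le m\Big\}.
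\]
For the uniform prior, $\int N\,dh\asymp\sum_{Q\in\cT}r_Q^{K-2}$. The numbers $e_m(n)$ make no reference to the data sources.

\begin{theorem}\label{thm:main}
Assume (R1) and (R2). There is a constant $A$ such that the following hold for all $T\in L^2(h)$ and $C\ge1$.
\begin{enumerate}
\item[(a)] For every prior $h$,
\[
R(AC)\le A\,e_0(C)^2\qquad\text{and}\qquad e_0(AC)^2\le A\,R(C).
\]
\item[(b)] For every doubling prior $h$, with $A$ depending also on $M_h$,
\[
V(AC)\le A\,\Phi(C)\qquad\text{and}\qquad \Phi(AC)\le A\,V(C),
\]
where
\[
\Phi(C)=e_0(C)^2+\frac1C\left(\int_C^\infty\frac{e_1(n)}{\sqrt n}\,dn\right)^2 .
\]
\end{enumerate}
\end{theorem}

In particular, under a doubling prior, an unbiased strategy with finite average cost and variance exists exactly when the integral converges. For a fixed $C^2$ target and the uniform prior, regular grids give $e_0(n)^2=O(1/n)$ and $e_1(n)=O(1/n)$. The second term of $\Phi$ is then $O(C^{-2})$. For the targets of Section \ref{sec:poll} it can dominate.

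The second theorem involves no prior. A \emph{ladder} $\cL$ is a sequence of labeled trees $(\cT_i,f^i)_{i\ge0}$ in which the labels $f^0_Q$ are constants. Write $r_{QQ'}=\min(r_Q,r_{Q'})$, and define
\begin{align*}
N(\cL,\theta)&=\sum_{i\ge0}2^{-i}N(\cT_i,\theta),\\
\cE(\cL,\theta)&=\sum_{i\ge0}2^{i}\Big[\cE(\cT_i,f^i,\theta)+
\sum_{Q\in\partial\cT_i,\ Q'\in\partial\cT_{i+1}}
w_Q(\theta)w_{Q'}(\theta)\,r_{QQ'}^2\,|\nabla f^i_Q-\nabla f^{i+1}_{Q'}|^2\Big].
\end{align*}

\begin{theorem}\label{thm:structure}
Assume (R1) and (R2).
\begin{enumerate}
\item[(a)] For every strategy there is a tree with constant labels such that, at every $\theta$ where the strategy is proper,
\[
N(\cT,\theta)\lesssim1+c(\theta),\qquad \cE(\cT,f,\theta)\lesssim v(\theta).
\]
Conversely, every tree with constant labels yields a strategy with $c(\theta)\lesssim N(\cT,\theta)$ and $v(\theta)\lesssim\cE(\cT,f,\theta)$ wherever both bounds are finite.
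\item[(b)] For every strategy there is a ladder such that, at every $\theta$ where the strategy is proper and unbiased,
\[
N(\cL,\theta)\lesssim1+c(\theta),\qquad \cE(\cL,\theta)\lesssim v(\theta).
\]
Conversely, every ladder yields a strategy that is unbiased, with $c(\theta)\lesssim N(\cL,\theta)$ and $v(\theta)\lesssim\cE(\cL,\theta)$, wherever both bounds are finite.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:structure} describes, up to constants, all attainable pairs of cost and error functions. It therefore applies to a minimax criterion as well as to a Bayesian one.

\section{Sensing Strategies that Attain the Bounds}\label{sec:upper}

\subsection{Searching a Tree}

\begin{lemma}\label{lem:search}
For every tree $\cT$ there is a sequential search with the following properties whenever $N(\cT,\theta)<\infty$. Its expected cost is $\lesssim N(\cT,\theta)$. It returns a leaf, and it returns $Q$ with probability $\lesssim w_Q(\theta)^2$. When it returns $Q$, it has spent at least $r_Q^{-2}$.
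\end{lemma}

\begin{proof}
In round $l=0,1,\dots$, average $\lceil16MK\rceil4^l$ fresh copies of $Y$ and project the average onto $\Theta$. By (R2), the result $\hat\theta_l$ satisfies
\begin{equation}\label{eq:tail}
\PP_\theta(|\hat\theta_l-\theta|\ge t)\le2K\exp(-4^{l+1}t^2).
\end{equation}
Let $Q_l$ be the cube of level $l$ that contains $\hat\theta_l$. If $Q_l$ is contained in a leaf, return that leaf. Otherwise $Q_l\in\cT$, and the search continues.

For a cube $Q$ of level $l$ at distance $d$ from $\theta$, we have $2D_Q(\theta)^2\le4^{l+1}d^2+K$. Hence $\PP_\theta(Q_l=Q)\lesssim w_Q(\theta)^2$. Round $l+1$ is run only if $Q_l\in\cT$, and $N(\cT,\theta)\ge e^{-K/4}$. This proves the cost bound.

A leaf $Q$ can be returned only if $\hat\theta_j\in Q$ for some $j\ge l(Q)$. This gives the last claim. If $d\ge r_Q$, summing \eqref{eq:tail} over these $j$ gives probability $\lesssim w_Q(\theta)^2$. If $d<r_Q$, then $w_Q(\theta)\gtrsim1$ and the bound is trivial.
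\end{proof}

For a tree with constant labels, output the label of the returned leaf. This proves the second half of Theorem \ref{thm:structure}(a) and the first inequality of Theorem \ref{thm:main}(a).

\subsection{Removing the Bias}

Take a ladder. Write $N_i=N(\cT_i,\theta)$ and $\cE_i=\cE(\cT_i,f^i,\theta)$, and consider a $\theta$ at which these are finite. Let $T_i(\theta)=\E_\theta f^i_Q(\theta)$, where $Q$ is returned by a search of $\cT_i$. Then $(T_i(\theta)-T(\theta))^2\lesssim\cE_i$.

For $i\ge1$, search $\cT_{i-1}$ and $\cT_i$ independently, obtaining leaves $Q$ and $Q'$. Let $\bar Y$ be the average of $r_{QQ'}^{-2}$ fresh copies of $Y$, and set
\[
\Delta_i=f^i_{Q'}(\bar Y)-f^{i-1}_Q(\bar Y).
\]
By Lemma \ref{lem:search} and (R2), the expected cost is $\lesssim N_{i-1}+N_i$, and
\begin{equation}\label{eq:inc}
\E_\theta\Delta_i^2\lesssim\cE_{i-1}+\cE_i+\E_\theta\big[r_{QQ'}^2|\nabla f^i_{Q'}-\nabla f^{i-1}_Q|^2\big].
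\end{equation}
Since the labels are affine, $\E_\theta\Delta_i=T_i(\theta)-T_{i-1}(\theta)$ whenever this bound is finite.

Choose $0<\mu_i\le2^{-i}$ and independent Bernoulli variables $\xi_i$ with means $\mu_i$. Let $g_0$ be the label returned by a search of $\cT_0$. Using independent samples for the different terms, output
\[
g=g_0+\sum_{i\ge1}\xi_i\Delta_i/\mu_i .
\]
Only the finitely many terms with $\xi_i=1$ are computed. Suppose that $\sum_i\E_\theta\Delta_i^2/\mu_i<\infty$ and $\cE_i\to0$. Cauchy--Schwarz gives $\sum_i\E_\theta|\Delta_i|<\infty$, so the means telescope and $\E_\theta g=T(\theta)$. Moreover,
\begin{equation}\label{eq:RG}
v(\theta)\lesssim\cE_0+\sum_{i\ge1}\frac{\E_\theta\Delta_i^2}{\mu_i},\qquad
c(\theta)\lesssim N_0+\sum_{i\ge1}\mu_i(N_{i-1}+N_i).
\end{equation}
The choice $\mu_i=2^{-i}$ proves the second half of Theorem \ref{thm:structure}(b).

\subsection{Allocating the Budget under a Doubling Prior}

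We now prove the first inequality of Theorem \ref{thm:main}(b). In this subsection, constants may depend on $M_h$.

We first bound the last term of \eqref{eq:inc}. For an affine function $f$, a point $\theta\in\Theta$ and $r\le1$,
\begin{equation}\label{eq:affine}
r|\nabla f|\lesssim\frac1{h(B(\theta,r))}\int_{B(\theta,r)}|f|\,dh .
\end{equation}
Indeed, $B(\theta,r)\cap\Theta$ contains a ball of radius $\asymp r$ on which $|f|\gtrsim r|\nabla f|$. By doubling, that ball has measure comparable to $h(B(\theta,r))$.

Let $\mathcal M$ be the centered maximal operator of $h$. It is bounded on $L^2(h)$, with a norm depending only on $M_h$ \cite[Chapter 2]{Hei}. If $|x-\theta|\le r_Q$, then $w_Q(\theta)\lesssim w_Q(x)^{1/2}$. Therefore
\[
w_Q(\theta)\sup_{r\le r_Q}\frac1{h(B(\theta,r))}\int_{B(\theta,r)}|T-f^i_Q|\,dh
\lesssim\mathcal M\big(w_Q^{1/2}(T-f^i_Q)\big)(\theta).
\]
Apply \eqref{eq:affine} with $r=r_{QQ'}$ to $f=(f^i_{Q'}-T)+(T-f_Q^{i-1})$. Each leaf is returned with probability at most a constant times the square of its window. Hence the last term of \eqref{eq:inc} is at most a constant times
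\[
\sum_{j\in\{i-1,i\}}\ \sum_{Q\in\partial\cT_j}\mathcal M\big(w_Q^{1/2}(T-f^j_Q)\big)(\theta)^2 .
\]
Integration gives $\int\E_\theta\Delta_i^2\,dh\lesssim\int(\cE_{i-1}+\cE_i)\,dh$.

Suppose that $\Phi(C)<\infty$, and put $n_i=2^iC$. Take numbers $\epsilon_0>e_0(C)$ and $\epsilon_i>e_1(n_i)$ for $i\ge1$, such that
\[
Z=\sum_{i\ge1}(\epsilon_{i-1}+\epsilon_i)\sqrt{n_i}<\infty .
\]
Choose a ladder with $\int N_i\,dh\le n_i$ and $\int\cE_i\,dh\le\epsilon_i^2$, and set
\[
\mu_i=\frac{C(\epsilon_{i-1}+\epsilon_i)}{Z\sqrt{n_i}}\le2^{-i}.
\]
Then $\sum_i\mu_in_i=C$ and $\sum_i(\epsilon_{i-1}+\epsilon_i)^2/\mu_i=Z^2/C$. Also $\sum_i\epsilon_i^2<\infty$, so $\cE_i\to0$ almost everywhere. The strategy is therefore unbiased almost everywhere. By \eqref{eq:RG}, its average cost is $\lesssim C$ and its average variance is $\lesssim Z^2/C$. Let the $\epsilon_i$ decrease to their lower limits. Since $e_1$ is nonincreasing, the limit of $Z^2/C$ is $\lesssim\Phi(C)$. This proves the inequality.

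\section{Clean Sensing for Election Opinion Polling}\label{sec:poll}

Suppose that the vote share $s_k$ of group or state $k$ lies in $[s_*,1-s_*]$, where $0<s_*<1/2$. Let $\theta_k\in[0,1]$ be its affine rescaling. As in \cite{XLK}, an interview returns a Bernoulli variable $X$ with mean
\[
\pi=(1-\beta)s_k+\gamma(1-s_k).
\]
The known distortions $\beta$ and $\gamma$ depend on $k$ and on the cost of the interview, which is at least $1$.

Both $\pi$ and $1-\pi$ are at least $s_*|1-\beta-\gamma|$. The first two derivatives of the log-likelihood are thus bounded, and Hoeffding's lemma gives (R1). If each group has an interview with $\beta+\gamma\ne1$, the rescaled statistics $(X-\gamma)/(1-\beta-\gamma)$ give (R2).

In this section the prior is uniform, and constants may also depend on the fixed function $\psi$ and the weights $\alpha_k$. Both theorems are derived from Theorem \ref{thm:main} in the Appendix.

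\subsection{Counting Electoral Votes}

Let $\psi$ be a $C^2$ function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For weights $\alpha_k>0$, the target
\[
T(\theta)=\sum_{k=1}^K\alpha_k\,\psi\big((\theta_k-\tfrac12)/\delta\big)
\]
is the electoral-vote count whenever every margin is at least $\delta$.

\begin{theorem}\label{thm:college}
Assume (R1) and (R2). For this target and $A\le C\le1/(A\delta)$,
\[
R(C)\asymp\frac1C,\qquad V(C)\asymp\frac1C\log^2\frac1{C\delta}.
\]
\end{theorem}

Here $\mathrm{CR}(C)\asymp1/C$. Biased estimators reach this order, but unbiased estimators miss it by a squared logarithm. For a plan fixed in advance, the averaged Cram\'er--Rao bound is at least of order $C^{-1}\int|\nabla T|^2dh\asymp1/(C\delta)$. Sequential sampling is therefore a large gain for unbiased estimation.

\subsection{Several Close Races at Once}

Now let $\psi$ be a nonzero $C^2$ function on $\mathbb R^K$ supported in $[-1,1]^K$. Let $x_0=(\frac12,\dots,\frac12)$ and $T(\theta)=\psi((\theta-x_0)/\delta)$. This target vanishes unless all $K$ races are within $\delta$ of a tie. Put $L=\log(1/\delta)$.

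\begin{theorem}\label{thm:ties}
Assume (R1) and (R2), and let $\delta$ be sufficiently small. If $K=2$ and $A\le C\le(L\log L)/A$, then
\[
R(C)\asymp\delta^2,\qquad V(C)\asymp\frac{\delta^2L\log L}{C}.
\]
If $K\ge3$ and $C\ge A$, then
\[
\delta^Ke^{-AC}\lesssim R(C)\le V(C)\lesssim\delta^Ke^{-C/A}+\frac{\delta^{2K-2}}C .
\]
\end{theorem}

Here $\mathrm{CR}(C)\asymp\delta^{2K-2}/C$. For two races, in the stated range, the optimal variance exceeds this benchmark by a factor of order $\log(1/\delta)\log\log(1/\delta)$. For three or more races there is a threshold at $C\asymp\log(1/\delta)$. Below a small multiple of the threshold, every estimator misses the benchmark by a power of $1/\delta$. Above a large multiple, an unbiased estimator attains its order.

\section{New Lower Bounds on the Mean-Squared Error of Sequential Strategies}\label{sec:lower}

Fix an arbitrary strategy. We may assume that it is proper at some parameter value.

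\subsection{Survival Probabilities and Changes of Measure}

Let $J_0=\min\{l\ge0:\tau\le4^l\}$, with $J_0=\infty$ if the strategy never stops. Add to the seed an independent integer $G\ge0$ with $\PP(G\ge k)=8^{-k}$. Put
\[
J=J_0+G,\qquad F_l(\theta)=\PP_\theta(J\ge l).
\]
The extra delay prevents $F_l$ from dropping suddenly. Conditioning on $J_0$, and using $\E4^G<\infty$, gives
\begin{equation}\label{eq:F}
F_0=1,\qquad F_l/8\le F_{l+1}\le F_l,\qquad \sum_l4^lF_l(\theta)\lesssim1+c(\theta).
\end{equation}

Let $\cF_l$ be generated by the seed and the longest initial part of the run that costs at most $4^l$. The cost of an action is known before it is taken, so this part ends at a bounded stopping time. The event $\{J\ge l+1\}$ and the variable $g\one\{J_0\le l\}$ are $\cF_l$-measurable.

Let $S_l^y$ be the score of this part of the run at the parameter $y$. It has mean zero under $\PP_y$. Let $\Lambda_l^{x,y}=d\PP_x/d\PP_y$ on $\cF_l$. By (R1),
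\begin{equation}\label{eq:LR}
\big|\log\Lambda_l^{x,y}-(x-y)\cdot S_l^y\big|\le M4^l|x-y|^2,\qquad |S_l^x-S_l^y|\le M4^l|x-y| .
\end{equation}

The next lemma says that the score remains sub-Gaussian given survival, however unlikely survival is.

\begin{lemma}\label{lem:moment}
For $j\ge l\ge0$, $u\ge0$ and $y\in\Theta$,
\begin{equation}\label{eq:moment}
\E_y\big[\one\{J\ge l\}\exp(u2^{-j}|S_j^y|)\big]\lesssim e^{Au^2}F_l(y).
\end{equation}
Consequently, for $x\in\Theta$,
\begin{equation}\label{eq:harnack}
F_l(x)\lesssim e^{A4^l|x-y|^2}F_l(y),\qquad
\E_y\big[\one\{J\ge l\}/\Lambda_j^{x,y}\big]\lesssim e^{A4^j|x-y|^2}F_l(y).
\end{equation}
\end{lemma}

\begin{proof}
Put $B=2^Ke^{MKu^2}$. Bound the Euclidean norm by the largest inner product with a vector of signs, and apply (R1) one sample at a time. This gives
\[
\E_y\big[\exp(u2^{-j}|S_j^y-S_l^y|)\mid\cF_l\big]\le B,\qquad \E_y\exp(u|S_0^y|)\le B .
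\]
Let $m_l$ be the left side of \eqref{eq:moment} when $j=l$. Then $m_0\le B$. For $l\ge1$, conditioning on $\cF_{l-1}$ and applying Cauchy--Schwarz gives
\[
m_l\le B\,\E_y\big[\one\{J\ge l\}\exp(u2^{-l}|S^y_{l-1}|)\big]\le B\sqrt{F_l(y)\,m_{l-1}} .
\]
Since $F_{l-1}\le8F_l$, induction yields $m_l\le8B^2F_l(y)$. Passing from $l$ to $j>l$ costs one more factor $B$. This proves \eqref{eq:moment}, and \eqref{eq:harnack} follows from \eqref{eq:LR}.
\end{proof}

\subsection{A Kraft-Type Inequality}

We next cut the dyadic cubes where the survival probability is about $p$. A cut along a level set of $F$ could pass close to one point at very many scales. We avoid this by cutting in two stages.

\begin{lemma}\label{lem:tree}
There is a constant $\kappa_0\ge1$ such that, for every $p\in(0,\frac12]$, there is a tree $\cT(p)$ with the following properties:
\begin{enumerate}
\item[(i)] $F_{l(Q)}(y_Q)\gtrsim p$ for every $Q\in\cT(p)$;
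\item[(ii)] $F_{l(Q)}(y_Q)\le p$ for every leaf $Q$;
\item[(iii)] $\sum_{Q\in\partial\cT(p)}w_Q(\theta)^{\kappa_0}\lesssim1$ for every $\theta\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, distances to cubes are measured in the maximum norm. Call a cube $W$ \emph{light} if $F_{l(W)}\le p$ at every point of $\Theta$ within distance $2r_W$ of $W$. The root is not light, and children of light cubes are light. By \eqref{eq:F} and \eqref{eq:harnack}, there is a constant $\eta>0$ such that
\begin{equation}\label{eq:heavy}
F_{l(W)}\ge2\eta p\ \text{ on }W,\qquad\text{if $W$ or its parent is not light.}
\end{equation}

Let $W$ be a maximal light cube, of level $l$. Let $l'$ be the first level at which $F_{l'}(y)\le\eta p$ for some $y\in W$. Call such a point $y$ a witness. By \eqref{eq:heavy}, $l'>l$. If $l'$ is finite, declare all subcubes of $W$ of level $l'$ to be leaves. Let $\cT(p)$ consist of the cubes that are not strictly contained in a declared leaf.

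Property (ii) holds because $W$ is light. Property (i) follows from \eqref{eq:heavy} for cubes that are not light. For the other cubes of the tree, the choice of $l'$ and \eqref{eq:F} give the lower bound $\eta p/8$.

To prove (iii), fix $\theta$. Call a maximal light cube $W$ \emph{near} if its distance $d$ from $\theta$ is at most $r_W$, and \emph{far} otherwise.

\emph{Near cubes.} Suppose that $W$ and $W'$ are near and $r_{W'}\le r_W/8$. Every point within $4r_{W'}$ of the parent of $W'$ is within $7r_{W'}$ of $\theta$, and hence within $2r_W$ of $W$. That parent would then be light, contrary to maximality. Thus the near cubes occupy at most three levels, and their number is $\lesssim1$. The leaves inside one near cube have a common level, so they contribute $\lesssim1$.

\emph{Far cubes.} Let $W$ be far, with finite $l'$ and witness $y$. Put $z=2^{l'}d\ge2^{l'-l}$. Then $W$ contains at most $z^K$ leaves, and each has $D_Q(\theta)\ge z$. Also $2^{l'}|\theta-y|\lesssim z$.

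The event $E=\{l\le J<l'\}$ belongs to $\cF_{l'}$. By \eqref{eq:heavy}, it has probability $\PP_y(E)\ge\eta p$. Since $F_l(y)\le p$, Cauchy--Schwarz and \eqref{eq:harnack} give
\begin{equation}\label{eq:leak}
(\eta p)^2\le\PP_\theta(E)\,\E_y\big[\one_E/\Lambda_{l'}^{\theta,y}\big]\lesssim\PP_\theta(E)\,e^{Az^2}p,
\qquad F_l(\theta)\lesssim e^{Az^2}p .
\end{equation}
Define weights, which do not depend on $W$, by
\[
\nu_j=\frac{p\,(F_j(\theta)-F_{j+1}(\theta))}{(p+F_j(\theta))^2}.
\qquad\text{They satisfy}\qquad
\sum_j\nu_j\le\int_0^\infty\frac{p\,dt}{(p+t)^2}=1 .
\]
By \eqref{eq:leak}, there is a constant $A_1$ with
\[
\sum_{l\le j<l'}\nu_j\ge\frac{p\,\PP_\theta(E)}{(p+F_l(\theta))^2}\gtrsim e^{-A_1z^2}.
\]
Take $\kappa_0=A_1+2$. The leaves inside $W$ then contribute at most
\[
z^Ke^{-\kappa_0z^2}\lesssim e^{-z^2}\sum_{l\le j<l'}\nu_j\le\sum_{j\ge l}\nu_j\,e^{-4^jd^2}.
\]
For fixed $j\ge l$, the sum of $e^{-4^jd^2}$ over all cubes of level $l$ with $d>2^{-l}$ is $\lesssim\exp(-4^{j-l}/2)$. Summing over $l\le j$ and then over $j$ shows that the far cubes contribute $\lesssim\sum_j\nu_j\le1$.
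\end{proof}

Put $p_i=2^{-i-1}$ and $\cT_i=\cT(p_i)$. By (i) and (ii), any one cube is a leaf of $\lesssim1$ of these trees.

It is enough to prove the remaining claims of Theorem \ref{thm:structure} with $w_Q^\kappa$ in place of $w_Q$, for a sufficiently large constant $\kappa$. To see this, choose $k$ with $4^k\ge2\kappa$, split each leaf for $k$ further generations, and let the new leaves inherit its label. Every cube $Q'$ of level at least $k$ in a refined tree has its $k$th ancestor $Q$ in the original tree, and
\[
w_{Q'}\le\exp(4^kK/4)\,w_Q^{4^k/2}\lesssim w_Q^\kappa .
\]
The cubes of level below $k$ add only a constant to the cost. The constants in the exponents below do not depend on $\kappa$.

The cost bound now follows. By (i), the sum of $2^{-i}$ over those $i$ with $Q\in\cT_i$ is $\lesssim F_{l(Q)}(y_Q)$. For large $\kappa$, \eqref{eq:harnack} and \eqref{eq:F} therefore give
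\begin{equation}\label{eq:cost}
\sum_i2^{-i}\sum_{Q\in\cT_i}r_Q^{-2}w_Q(\theta)^\kappa
\lesssim\sum_l4^lF_l(\theta)\sum_{l(Q)=l}w_Q(\theta)\lesssim1+c(\theta).
\end{equation}

\subsection{Lower Bounds for Arbitrary Estimators}

Let $Q$ be a leaf of some $\cT_i$, with level $l$ and center $y$. By (ii) and \eqref{eq:moment}, there is a constant $A_0$ for which the event
\[
E_Q=\{J_0\le l,\ |S_l^y|\le A_02^l\}
\]
has $\PP_y(E_Q)\ge1/4$. On this event, \eqref{eq:LR} gives $\Lambda_l^{\theta,y}\gtrsim\exp(-AD_Q(\theta)^2)$ for every $\theta$. Because the strategy is proper somewhere, the number
\[
b_Q=\E_y[g\mid E_Q]
\]
is well defined. A change of measure and Jensen's inequality show that
\begin{equation}\label{eq:const}
(T(\theta)-b_Q)^2\lesssim e^{AD_Q(\theta)^2}v(\theta)
\end{equation}
wherever the strategy is proper. By Lemma \ref{lem:tree}(iii), for large $\kappa$,
\[
\sum_{Q\in\partial\cT_0}w_Q(\theta)^\kappa(T(\theta)-b_Q)^2\lesssim v(\theta).
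\]
Together with \eqref{eq:cost}, this completes the proof of Theorem \ref{thm:structure}(a). Integrating against $h$ completes the proof of Theorem \ref{thm:main}(a).

\subsection{Lower Bounds for Unbiased Estimators}

Label the leaves of $\cT_0$ by the constants $b_Q$. For $i\ge1$ and a leaf $Q$ of $\cT_i$ of level $l$, define
\[
U_Q(x)=b_Q+\sum_{j\le l}\E_x\big[(g-b_Q)\one\{J_0=j\}\big].
\]
This function is $C^2$. Indeed, we can change measure to a parameter at which the strategy is proper. Then \eqref{eq:LR} and the exponential moments of the score justify differentiating twice under the expectation. Let $f_Q^i$ be the affine Taylor polynomial of $U_Q$ at $y_Q$. This defines the ladder.

Fix a $\theta$ at which the strategy is proper and unbiased. Write $v$, $F_j$, $S_j$, $D_Q$ and $w_Q$ for the values at $\theta$, and put
\begin{gather*}
v_j=\E_\theta\big[(g-T(\theta))^2\one\{J_0=j\}\big],\qquad
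u_l=\sum_{j\le l}2^{-(l-j)/2}\sqrt{v_j},\\
\Gamma_l=\sum_{j\le l}\E_\theta\big[(g-T(\theta))\one\{J_0=j\}S_j\big].
\end{gather*}
Young's convolution inequality gives $\sum_lu_l^2\lesssim\sum_jv_j=v$. By \eqref{eq:moment}, the $j$th term of $\Gamma_l$ has norm $\lesssim2^j\sqrt{v_jF_j}$.

Let $H(p)$ be the integral over $[0,p]$ of the decreasing rearrangement of $|g-T(\theta)|$ under $\PP_\theta$. It is nondecreasing and concave, and $\E_\theta[|g-T(\theta)|\one_E]\le H(\PP_\theta(E))$ for every event $E$. Hardy's inequality gives
\begin{equation}\label{eq:hardy}
\sum_i2^iH(p_i)^2\lesssim\int_0^1\frac{H(p)^2}{p^2}\,dp\le4v .
\end{equation}

\medskip\noindent\textbf{Step 1: the Taylor remainder.}
Let $Q$ be a leaf of $\cT_i$ of level $l$, where $i\ge1$. By Lemma \ref{lem:tree}(ii), \eqref{eq:harnack} and \eqref{eq:F},
\begin{equation}\label{eq:Fj}
F_j\lesssim e^{AD_Q^2}\min(1,8^{l-j}p_i)\qquad(j\le l).
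\end{equation}
Let $x$ lie on the segment from $y_Q$ to $\theta$, so that $2^j|x-\theta|\le D_Q$ for $j\le l$. The Hessian of $\Lambda_j^{x,\theta}$ in $x$ equals $\Lambda_j^{x,\theta}$ times the sum of $S_j^x(S_j^x)^{\mathsf T}$ and the Hessian of the log-likelihood. By (R1) and \eqref{eq:LR}, its norm is
\[
\lesssim4^je^{AD_Q^2}\exp\big((D_Q+1)2^{-j}|S_j|\big).
\]
Write $g-b_Q=(g-T(\theta))+(T(\theta)-b_Q)$, and note that $J_0=j$ implies $J\ge j$. Cauchy--Schwarz, \eqref{eq:moment} and \eqref{eq:const} give
\[
r_Q^2\|\nabla^2U_Q(x)\|\lesssim e^{AD_Q^2}\sum_{j\le l}4^{j-l}\big(\sqrt{v_jF_j}+\sqrt v\,F_j\big).
\]
Insert \eqref{eq:Fj}, and use $\sum_{k\ge0}4^{-k}\min(1,8^kp)\lesssim p^{2/3}$. Taylor's theorem yields
\begin{equation}\label{eq:taylor}
|U_Q(\theta)-f_Q^i(\theta)|+r_Q|\nabla U_Q(\theta)-\nabla f_Q^i|\lesssim e^{AD_Q^2}\rho_{i,Q},
\qquad \rho_{i,Q}=\sqrt{p_i}\,u_{l(Q)}+p_i^{2/3}\sqrt v .
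\end{equation}

\medskip\noindent\textbf{Step 2: the values of the labels.}
Unbiasedness gives
\[
T(\theta)-U_Q(\theta)=\E_\theta\big[(g-b_Q)\one\{J_0>l\}\big].
\]
The absolute value of the right side is at most $H(F_l)+|T(\theta)-b_Q|F_l$. By concavity, $H(F_l)\le\max(1,F_l/p_i)H(p_i)$. Combining \eqref{eq:const}, \eqref{eq:Fj} and \eqref{eq:taylor}, we get
\begin{equation}\label{eq:value}
|T(\theta)-f_Q^i(\theta)|\lesssim e^{AD_Q^2}\big(\rho_{i,Q}+H(p_i)\big).
\end{equation}

\medskip\noindent\textbf{Step 3: the slopes of the labels.}
We have $S_j=S_l$ on $\{J_0=j\}$ for $j\le l$, and $\E_\theta S_l=0$. Hence
\[
\nabla U_Q(\theta)=\Gamma_l-(T(\theta)-b_Q)\,\E_\theta\big[\one\{J_0>l\}S_l\big].
\]
The last expectation has norm $\lesssim2^lF_l$ by \eqref{eq:moment}. So \eqref{eq:const}, \eqref{eq:Fj} and \eqref{eq:taylor} give
\begin{equation}\label{eq:slope}
r_Q|\nabla f_Q^i-\Gamma_l|\lesssim e^{AD_Q^2}\rho_{i,Q}.
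\end{equation}
Now let $Q'$ be a leaf of $\cT_{i+1}$. Let $l_1\le l_2$ be the levels of $Q$ and $Q'$, in increasing order. Then
\[
2^{-l_2}|\Gamma_{l_2}-\Gamma_{l_1}|\lesssim\sum_{l_1<j\le l_2}2^{j-l_2}\sqrt{v_jF_j}\le\sqrt{F_{l_1}}\,u_{l_2}.
\]
Apply \eqref{eq:Fj} to the larger cube and \eqref{eq:slope} to both cubes. This gives
\begin{equation}\label{eq:pair}
r_{QQ'}|\nabla f_Q^i-\nabla f_{Q'}^{i+1}|\lesssim e^{A(D_Q^2+D_{Q'}^2)}(\rho_{i,Q}+\rho_{i+1,Q'}).
\end{equation}
For $i=0$ we have $\nabla f_Q^0=0$. Since $2^{-l}|\Gamma_l|\lesssim\sqrt v$ for every $l$, \eqref{eq:slope} bounds the left side of \eqref{eq:pair} in this case by a constant times $e^{AD_{Q'}^2}\sqrt v$.

\medskip\noindent\textbf{Step 4: summation.}
Choose $\kappa$ so large that $w_Q^{\kappa-\kappa_0}$ absorbs the squares of all the factors $e^{AD_Q^2}$ above. By Lemma \ref{lem:tree}(iii), the terms with $i=0$ contribute $\lesssim v$. For $i\ge1$, use \eqref{eq:value} and \eqref{eq:pair}. In each double sum, use Lemma \ref{lem:tree}(iii) to sum out the free index. These terms contribute at most a constant times
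\[
\sum_{i\ge1}\ \sum_{Q\in\partial\cT_i}w_Q^{\kappa_0}\Big(u_{l(Q)}^2+2^{-i/3}v+2^iH(p_i)^2\Big).
\]
Each cube is a leaf of $\lesssim1$ trees, so the first summand contributes $\lesssim\sum_lu_l^2\lesssim v$. The other two contribute $\lesssim v$ by Lemma \ref{lem:tree}(iii) and \eqref{eq:hardy}. Together with \eqref{eq:cost}, this completes the proof of Theorem \ref{thm:structure}(b).

\medskip\noindent\textbf{Step 5: integration against the prior.}
Take a strategy that is unbiased almost everywhere, with average cost at most $C$ and average variance $\bar v<\infty$. For the ladder given by Theorem \ref{thm:structure}(b), put
\[
n_i=\sum_{j\le i}\int N(\cT_j,\theta)\,dh,\qquad \epsilon_i^2=\int\cE(\cT_i,f^i,\theta)\,dh .
\]
Then $n_i\to\infty$, $\sum_i2^{-i}n_i\le A_2C$ for a constant $A_2\ge1$, and $\sum_i2^i\epsilon_i^2\lesssim\bar v$. In particular, $n_0\le A_2C$ and $e_0(A_2C)^2\lesssim\bar v$. Since $e_1(n)\le\epsilon_i$ for $n\ge\max(1,n_i)$, Cauchy--Schwarz gives
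\[
\int_{A_2C}^\infty\frac{e_1(n)}{\sqrt n}\,dn\le2\sum_i\epsilon_i\sqrt{n_{i+1}}\lesssim\sqrt{\bar v\,C}.
\]
Thus $\Phi(A_2C)\lesssim\bar v$, which completes the proof of Theorem \ref{thm:main}(b). \qed

\section{Appendix}

The prior is uniform throughout, so a cube $Q$ adds $\asymp r_Q^{K-2}$ to the average cost of a tree. The error of a leaf means $\int w_Q(T-f_Q)^2dh$.

\subsection{Derivation of Theorem \ref{thm:college}}

\emph{Lower bounds.} In a tree of cost at most $n$, the cubes of level $l$ cover a fraction $\lesssim n2^{-l}$ of the section $\{\theta_1=\frac12\}$. For a suitable $l$ with $2^{-l}\asymp1/n$, at least half of the section therefore lies in leaves of side greater than $2^{-l}$. If $n\le1/(A\delta)$, these leaves have $r_Q\ge4\delta$.

For such a leaf, consider the segments $|\theta_1-\frac12|\le r_Q/2$ whose other coordinates lie in the projection of $Q$. On each segment $w_Q\gtrsim1$. Also $T$ is constant on the first and last quarters of the segment, with values that differ by $\alpha_1$. Every affine label thus has error $\gtrsim r_Q^K$. Summing over these leaves gives
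\[
e_0(n)^2\ge e_1(n)^2\gtrsim1/n\qquad(1\le n\le1/(A\delta)).
\]

\emph{Upper bounds.} We may estimate the $K$ summands separately, so take $T=\psi((\theta_1-\frac12)/\delta)$. Fix a dyadic $\rho\le1$. Starting from the root, split a cube of side $r$ if $r>\rho$ and its distance from the slab $|\theta_1-\frac12|\le\delta$ is less than $r\sqrt{r/\rho}$. The cubes of side $r$ in this tree have total volume $\lesssim\delta+r\sqrt{r/\rho}$. The cost is therefore $\lesssim\delta\rho^{-2}+\rho^{-1}$.

Label each leaf by the Taylor polynomial of $T$ at its center. If $r>\rho$, then $T$ is constant within distance $r\sqrt{r/\rho}$ of that center. Hence a leaf of side $r$ has error $\lesssim r^Ke^{-r/(2\rho)}$ for degree $0$, and $\lesssim r^K(r/\delta)^4e^{-r/(2\rho)}$ for degree $1$. The totals are $\lesssim\delta+\rho$ and $\lesssim(\delta+\rho)(\rho/\delta)^4$.

Take $\rho\asymp1/n$ for $n\le1/\delta$, and $\rho\asymp\sqrt{\delta/n}$ for $n\ge1/\delta$. We obtain
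\[
e_0(An)^2\lesssim\frac1n\quad(1\le n\le1/\delta),\qquad e_1(An)^2\lesssim\frac1{\delta n^2}\quad(n\ge1/\delta).
\]
Substituting the lower and upper estimates into Theorem \ref{thm:main} proves Theorem \ref{thm:college}.

\subsection{Derivation of Theorem \ref{thm:ties}}

Let $\Omega_r=x_0+[-r,r]^K$, so that $T$ is supported in $\Omega_\delta$.

\emph{Lower bounds.} Since $\psi$ is not affine on $[-1,1]^K$, every leaf has error $\gtrsim\delta^K\min_{\Omega_\delta}w_Q$. The leaves of a tree of cost at most $n$ cover $\Theta$ up to a null set, so one of them has $r_Q^{-2}\lesssim n$. Hence $e_0(n)^2\ge e_1(n)^2\gtrsim\delta^Ke^{-An}$. This proves the lower bound for $K\ge3$.

Let $K=2$, so that the tree has $\lesssim n$ cubes. Put $L'=\lfloor\log_2(1/\delta)\rfloor$. If $x_0$ lies in a leaf of level at most $L'$, that leaf has error $\gtrsim\delta^2$. Otherwise, for each $1\le l\le L'$, choose a sibling of the cube of level $l$ that contains $x_0$. These siblings are disjoint and belong to the tree.

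If the $l$th sibling contains $k_l$ leaves, one of them has $r_Q^2\ge4^{-l}/k_l$. Its window is at least $e^{-Ak_l}$ on $\Omega_\delta$. Since $\sum_lk_l\lesssim n$, Jensen's inequality gives
\[
e_1(n)^2\gtrsim\delta^2\min(1,Le^{-An/L}).
\]
Thus $e_0(n)\ge e_1(n)\gtrsim\delta$ for $n\le(L\log L)/A$.

\emph{Upper bounds.} The root alone gives $e_m(n)^2\lesssim\delta^K$. For a better bound, choose $\rho\le\delta$ and numbers $t_j\ge1$ for those $j\ge0$ with $2^{-j}\ge\delta$. Split a cube if it meets $\Omega_{2\delta}$ and has side greater than $\rho$. Also split it if, for some $j$, it meets $\Omega_{2^{-j}}$ and has side greater than $2^{-j}/\sqrt{t_j}$. Counting the split cubes level by level shows that the cost is
\[
\lesssim\delta^K\rho^{-2}+\sum_jt_j2^{-j(K-2)}.
\]

Label the leaves that meet $\Omega_{2\delta}$ by Taylor polynomials of degree $m$. Their total error is $\lesssim\delta^K(\rho/\delta)^{2m+2}$. Label every other leaf by $0$, and assign to it the largest $j$ for which it meets $\Omega_{2^{-j}}$. Its distance from $\Omega_\delta$ is at least $2^{-j-2}$. For given $j$, there are $\lesssim q^K$ such leaves of side $2^{-j}/q$, where $q\ge\sqrt{t_j}$ is a power of two. Their total error is
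\[
\lesssim\delta^K\sum_qq^Ke^{-q^2/16}\lesssim\delta^Ke^{-t_j/32}.
\]

Take $\rho^2=\delta^K/n$. For $K\ge3$ and $n\ge1$, take $t_j=n2^{j/2}$. For $K=2$ and $n\ge L$, take $t_j=n/L$. In both cases the cost is $\lesssim n$, and
\[
e_m(An)^2\lesssim
\begin{cases}
\delta^K\big(e^{-n/32}+(\delta^{K-2}/n)^{m+1}\big),&K\ge3,\\[2pt]
\delta^2\big(Le^{-n/(32L)}+n^{-m-1}\big),&K=2.
\end{cases}
\]
For $K\ge3$ and $C\ge A$, this gives $\Phi(C)\lesssim\delta^Ke^{-C/A}+\delta^{2K-2}/C$. For $K=2$, use the root up to a large multiple of $L\log L$, and the displayed bound beyond it. This gives $\int_1^\infty e_1(n)n^{-1/2}dn\lesssim\delta\sqrt{L\log L}$. Theorem \ref{thm:main} now yields all the claims of Theorem \ref{thm:ties}.

\end{document}
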